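# Second-order limits of remote estimation of autoregressive Markov processes under hard communication constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes an autoregressive Markov process and chooses when to send its state to a remote estimator. For scalar sources with symmetric and unimodal innovations, Chakravorty and Mahajan characterized the least long-term average distortion $D^*(\alpha)$ at expected transmission rate $\alpha$. We require the constraint to hold on every sample path and determine how fast $D^*(\alpha)$ is then approached. The source may have any dimension and any innovation law, provided that its expected distortion without communication is finite at each time.

Let $(0,\alpha_0]$ be the largest initial interval, possibly empty, on which $D^*$ is affine. For almost every $\alpha>\alpha_0$, a budget of $\alpha T$ transmissions in $T$ slots raises the distortion by $(\frac12 VD^{*\prime\prime}+o(1))\log T/T$, and a token bucket of depth $b$ raises it by $(\frac12\pi^2V^2D^{*\prime\prime}+o(1))/b^2$. Here $V$ is a dispersion of the inter-transmission times. At corners of $D^*$ above $\alpha_0$ the leading terms have orders $T^{-1/2}$ and $1/b$, and we find their constants too. For scalar symmetric unimodal sources satisfying positivity and Lipschitz conditions, including Gauss–Markov sources, the first two expansions hold at every $\alpha\in(0,1)$ with computable constants. In that case an explicit threshold strategy solves the budget problem to within a bounded total distortion.

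## I. Introduction

### A. Motivation and literature overview

In remote estimation, a sensor that can send only occasional packets must keep a receiver informed about a Markov source. The two strategies have to be designed together, because silence is itself informative. For scalar sources with symmetric and unimodal innovations, rearrangement arguments show that a threshold transmitter and a Kalman-like estimator are jointly optimal [2]–[4].

Chakravorty and Mahajan [1, Theorems 4 and 6] used this structure to characterize the distortion-transmission function $D^*(\alpha)$. Later work has treated packet drops and fading [5], [6] and continuous-time sources [7].

The constraint in [1] limits only the expected rate over an infinite horizon. The optimal threshold strategy may exceed that rate on a finite horizon, and it may transmit in long bursts. A sensor with a fixed stock of energy or a finite battery cannot do either.

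Such hard constraints have also been studied. Imer and Başar [8] treat a transmission budget by dynamic programming. Rabi, Moustakides and Baras [9] solve the budget problem for Brownian motion by a recursion, under an assumption on the estimator. Nayyar et al. [4] find the structure of optimal strategies with a finite battery. To our knowledge, the rate at which the values of these problems approach $D^*(\alpha)$ has not been determined for discrete-time autoregressive sources.

The closest quantitative results concern memoryless problems. With an i.i.d. source and a fixed estimator, the budget problem is a multisecretary problem. Its regret is logarithmic for continuous values such as uniform ones (Lueker [10], Bray [11]). For finitely many values, Arlotto and Gurvich [12] bound the gap to the relaxed problem by a constant away from degenerate budgets and by a square root in general. For finite storage, inverse-square laws up to constants or logarithms appear in Berry and Gallager [16] and in Srivastava and Koksal [17].

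We borrow several tools from this literature:

- re-solving at the current budget ratio, and its martingale analysis [11], [13];
- steering away from unfavorable ratios [14];
- lower bounds from subsolutions of a Bellman equation, as in [15];
- the view of a system as a sequence of controlled renewal frames [18].

The additional difficulty here is that, for a general source, the optimal frames are unknown. We have no structural result for them and no a priori smoothness or tail bounds.

### B. Contributions

We refine the long-term average, constrained-communication results of [1]. Write $\Delta$ for the jump of the slope of $D^*$ at $\alpha$, and $V$ for the dispersion defined in Section III-A. For $\alpha>\alpha_0$, the leading terms of the excess distortion are as follows.

| Rate $\alpha$ | Budget $\alpha T$ in $T$ slots | Bucket of depth $b$ |
|---|---|---|
| almost every rate | $\dfrac{VD^{*\prime\prime}}2\,\dfrac{\log T}{T}$ | $\dfrac{\pi^2V^2D^{*\prime\prime}}{2b^2}$ |
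| a corner of $D^*$ | $\Delta\sqrt{\dfrac V{2\pi T}}$ | $\dfrac{V\Delta}{2b}$ |
| inside an affine piece | $O(1/T)$ | $O(e^{-cb})$ |

These results need neither a scalar source nor symmetry or unimodality. The lower bounds cover all pairs of transmission and estimation strategies.

In this generality, $D^*$ and $V$ are given by variational formulas. For the continuous scalar model of [1], with additional positivity and Lipschitz conditions, we prove more:

- $D^{*\prime\prime}$ exists and is positive at every rate, and both $D^{*\prime\prime}$ and $V$ are given by Fredholm equations.
- The thresholds of [1], updated after each transmission and followed by a short periodic phase, solve the budget problem up to a total distortion bounded in $T$.

### C. Notation

We write $x^\pm=\max(\pm x,0)$, and $\wedge$ and $\vee$ for minimum and maximum. Logarithms are natural. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the model, on $\alpha$ and on fixed auxiliary parameters, but not on $T$, $b$ or the strategy.

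## II. Model and problem formulation

### A. Model

The state space $\mathbb X$ is a Euclidean space or its integer lattice. The source is
$$X_0=0,\qquad X_{t+1}=AX_t+W_t,$$
where the matrix $A$ maps $\mathbb X$ into itself and the $W_t\in\mathbb X$ are i.i.d. The distortion $d:\mathbb X\to[0,\infty)$ is Borel with $d(0)=0$. Throughout, we assume
$$\mathbb E\,d(X_t)<\infty\quad\text{for every }t. \tag{1}$$

The two terminals may share a uniform random seed $\Omega$, independent of the source. The sensor chooses $U_t=f_t(X_{0:t},U_{0:t-1},\Omega)\in\{0,1\}$. The receiver sees $Y_t=X_t$ if $U_t=1$ and a blank otherwise, and it outputs $\hat X_t=g_t(Y_{0:t},\Omega)\in\mathbb X$. Without loss of optimality, $U_0=0$, $\hat X_0=0$, and $\hat X_t=X_t$ whenever $U_t=1$.

One special case receives a sharper result. It is Model B of [1] with stronger regularity.

**Model B⁺.** Here $\mathbb X=\mathbb R$ and $A=a$. The innovations have a density $\phi$ that is even, nonincreasing on $[0,\infty)$, positive and Lipschitz. The distortion is even, and on $[0,\infty)$ it has a locally Lipschitz derivative that is positive on $(0,\infty)$.

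Gaussian and Laplace innovations with $d(e)=e^2$ or $d(e)=|e|$ qualify for every $a$.

### B. Performance measures

The long-term average distortion and rate of a strategy are
$$\bar D=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}d(X_t-\hat X_t),\qquad \bar U=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}U_t .$$
For $\alpha\in(0,1)$, the distortion-transmission function is $D^*(\alpha)=\inf\{\bar D:\bar U\le\alpha\}$.

### C. Problem formulations

**Problem 1 (Hard budget).** Find the infimum $D^{\rm bud}_T(\alpha)$ of $\frac1T\mathbb E\sum_{t<T}d(X_t-\hat X_t)$ over strategies with $\sum_{t<T}U_t\le\alpha T$ almost surely.

**Problem 2 (Token bucket).** Find the infimum $D^{\rm tok}_b(\alpha)$ of $\bar D$ over strategies such that, almost surely, for every $w$, any $w$ consecutive slots contain at most $\alpha w+b$ transmissions.

## III. The main results

### A. Cycles and dispersion

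A *cycle* consists of a stopping time $\tau\ge1$ of the filtration $\sigma(\Omega,X_{0:t})$ and estimates $c_1,c_2,\dots\in\mathbb X$ that depend only on $\Omega$. We require its mean length and distortion,
$$M=\mathbb E\tau,\qquad L=\mathbb E\sum_{t=1}^{\tau-1}d(X_t-c_t),$$
to be finite. Taking infima over cycles, define
$$\ell(s)=\inf\{L:M=s\},$$
$$v(s)=\lim_{\epsilon\downarrow0}\ \inf\{\operatorname{Var}\tau:\ |M-s|\le\epsilon,\ L\le\ell(s)+\epsilon\}.$$
Borrowing a term from finite-blocklength source coding [20], we call
$$V(\alpha)=\alpha^3v(1/\alpha)$$
the *dispersion*.

Let $\alpha_0$ be the supremum of those $\alpha$ for which $D^*$ is affine on $(0,\alpha]$, with $\alpha_0=0$ if there are none. In particular, $\alpha_0=0$ when $D^*$ is unbounded or strictly convex.

Call $\alpha\in(\alpha_0,1)$ *smooth* if $D^*$ has a second-order Taylor expansion at $\alpha$ and $V$ is approximately continuous there. The latter means that, for every $\epsilon>0$, the set $\{|V-V(\alpha)|\le\epsilon\}$ has Lebesgue density one at $\alpha$.

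**Proposition 1.** The function $\ell$ is finite, convex and nondecreasing, and $D^*(\alpha)=\alpha\ell(1/\alpha)$. On $(\alpha_0,1)$ the dispersion is finite and almost every rate is smooth.

Thus $D^*$ is convex. Put $\Delta(\alpha)=D^{*\prime}(\alpha+)-D^{*\prime}(\alpha-)$.

### B. Main results for the general model

**Theorem 1 (Hard budget).** Assume (1) and let $\alpha\in(\alpha_0,1)$. As $T\to\infty$:

1. For every such $\alpha$,
$$D^{\rm bud}_T(\alpha)=D^*(\alpha)+\Delta(\alpha)\sqrt{\frac{V(\alpha)}{2\pi T}}+o(T^{-1/2}).$$
2. If $\alpha$ is smooth,
$$D^{\rm bud}_T(\alpha)=D^*(\alpha)+\Big(\tfrac12V(\alpha)D^{*\prime\prime}(\alpha)+o(1)\Big)\frac{\log T}T .$$
3. If $D^*$ is affine near $\alpha$, then $D^{\rm bud}_T(\alpha)=D^*(\alpha)+O(1/T)$.

**Theorem 2 (Token bucket).** Assume (1) and let $\alpha\in(\alpha_0,1)$. As $b\to\infty$:

1. For every such $\alpha$,
$$D^{\rm tok}_b(\alpha)=D^*(\alpha)+\frac{V(\alpha)\Delta(\alpha)+o(1)}{2b}.$$
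2. If $\alpha$ is smooth,
$$D^{\rm tok}_b(\alpha)=D^*(\alpha)+\frac{\pi^2V(\alpha)^2D^{*\prime\prime}(\alpha)+o(1)}{2b^2}.$$
3. If $D^*$ is affine near $\alpha$, then $D^{\rm tok}_b(\alpha)=D^*(\alpha)+O(e^{-cb})$ for some $c>0$.

Proposition 1 is proved in Section V, and the theorems in Sections VI and VII.

### C. Main results for Model B⁺

The *Kalman-like estimator* sets $\hat X_t=a\hat X_{t-1}$ in silent slots. The *threshold rule* $k$ transmits when $|X_t-a\hat X_{t-1}|\ge k$.

For $k>0$ and $x\in\mathbb R$, let $[\mathcal B_kF](x)=\int_{-k}^k\phi(z-ax)F(z)\,dz$. Define functions on $\mathbb R$ by
$$
\begin{aligned}
M_k&=1+\mathcal B_kM_k, & L_k&=d+\mathcal B_kL_k,\\
S_k&=2M_k-1+\mathcal B_kS_k,\qquad & \Gamma_k&=\phi(k-a\,\cdot)+\phi(k+a\,\cdot)+\mathcal B_k\Gamma_k,
\end{aligned} \tag{2}
$$
and a function on $[0,\infty)$ by
$$R_k(x)=d'(x)+|a|\int_0^k\big[\phi(z-|a|x)-\phi(z+|a|x)\big]R_k(z)\,dz. \tag{3}$$
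The equations for $M_k$ and $L_k$ are those of [1].

**Theorem 3.** In Model B⁺ with (1), equations (2) and (3) have unique locally bounded solutions. For each $\alpha\in(0,1)$ there is a unique $k=k(\alpha)$ with $M_k(0)=1/\alpha$, and the following hold.

1. We have $\alpha_0=0$, the rate $\alpha$ is smooth, $D^*(\alpha)=\alpha L_k(0)$, and
$$D^{*\prime\prime}(\alpha)=\frac{R_k(k)}{\alpha^3M_k(k)^2\,\Gamma_k(0)}>0,\qquad V(\alpha)=\alpha^3S_k(0)-\alpha>0 .$$
In particular, part 2 of Theorem 2 holds at every $\alpha$.
2. The optimal total distortion in Problem 1 is
$$T\,D^{\rm bud}_T(\alpha)=T\,D^*(\alpha)+\tfrac12V(\alpha)D^{*\prime\prime}(\alpha)\log T+O(1). \tag{4}$$
3. Fix $\delta\in(0,1/\alpha-1)$. The Kalman-like estimator attains (4) with the following deterministic transmitter. At time $0$ and at each transmission, let $r$ be $T$ minus the current time, and let $j-1$ be the number of unused transmissions.
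   - While $j>2$ and $|r/j-1/\alpha|\le\delta$, use threshold $k(j/r)$ until the next transmission.
   - The first time this condition fails, switch permanently to transmitting every $\lceil r/j\rceil$ slots.

Section VIII contains the proof.

### D. An example with corners: the birth–death chain

**Example 1.** As in [1], take $\mathbb X=\mathbb Z$, $A=1$ and $d(e)=|e|$. Let $W_t=\pm1$ with probability $p\in(0,\frac13)$ each, and $W_t=0$ otherwise.

**Proposition 2.** In Example 1, $\alpha_0=0$ and $D^*$ is piecewise affine with corners $\alpha_k=2p/k^2$, $k\ge1$. At these corners,
$$\Delta(\alpha_k)=\frac{k^4}{p(4k^2-1)},\qquad V(\alpha_k)=\frac{2p\,(2k^2+1-6p)}{3k^4}.$$

The function $D^*$ for this example was found in [1]. The new quantity is $V$, which is computed in Section IX.

## IV. Salient features and discussion

### A. Comparison with memoryless sources

For $a=0$, Theorem 3 gives $V=\alpha(1-\alpha)$ and $D^{*\prime\prime}=d'(k)/(2\phi(k))$. The coefficient in (4) then has the form suggested by Bray's regret decomposition for uniform values [11]. For a source with memory, the Bernoulli variance $\alpha(1-\alpha)$ is replaced by $\alpha^3\operatorname{Var}\tau$. This is the variance per slot of the transmission count under an optimal renewal strategy.

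### B. Discussion on the optimal strategies

Strategies that are equally good for the problem of [1] need not be equally good under a hard constraint. The definition of $v$ selects those whose inter-transmission times vary least.

For the token bucket at a smooth rate, our strategy shifts the mean cycle length by a tangent function of the bucket level. This is the drift of Brownian motion conditioned to stay in an interval [19]. The factor $\pi^2$ comes from the principal Dirichlet eigenvalue of that interval.

## V. Preliminary results and proof of Proposition 1

### A. Decomposition into cycles

Cut a strategy at time $0$, at its transmissions, and at a horizon $T$. Condition on $\Omega$ and on the source up to a cut $t_0<T$. Then $X_{t_0+t}-A^tX_{t_0}$ is a fresh copy of the source, and the estimates to be used during the coming silence are already determined. So each piece is, conditionally, a cycle.

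Conversely, cycles can be concatenated into a strategy, using the estimates $A^tX_{t_0}+c_t$. Each cycle may be chosen as a function of the earlier lengths, and it uses a fresh part of the seed.

By (1), cycles of fixed length with $c_t=0$ have finite distortion. Mixing cycles through the seed shows that $\ell$ is finite and convex. Since $\ell\ge0=\ell(1)$, it is nondecreasing.

Let $s=1/\alpha$. Repeating one cycle independently gives $D^*(\alpha)\le\alpha\ell(s)$, by the renewal-reward theorem. For the reverse inequality, let $\gamma$ be a subgradient of $\ell$ at $s$ and put $\lambda=\gamma s-\ell(s)$. Then $\lambda\ge\gamma\ge0$, and every cycle satisfies $L\ge\gamma M-\lambda$. Summing over the pieces of a strategy gives
$$\mathbb E\sum_{t<T}d(X_t-\hat X_t)\ge\gamma T-\lambda\Big(1+\mathbb E\sum_{t<T}U_t\Big).$$
Hence $D^*(\alpha)\ge\gamma-\lambda\alpha=\alpha\ell(s)$.

Since $\ell$ is continuous on $(1,\infty)$, the function $v$ is lower semicontinuous there. Lemma 2 below shows that it is finite on $(1,1/\alpha_0)$. A finite measurable function is approximately continuous almost everywhere, and a convex function has a second-order expansion almost everywhere [22]. This proves Proposition 1. ∎

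### B. The excess of a cycle

Fix $\alpha\in(\alpha_0,1)$ and write $s=1/\alpha$ and $v=v(s)$. Define $\gamma$, $\chi$ and $\psi$ by
$$\ell'(s\pm)=\gamma\pm\chi,\qquad \psi(u)=\ell(s+u)-\ell(s)-\gamma u .$$
Then $\psi(u)\ge\chi|u|$ and $\psi(u)=\chi|u|+o(u)$. At a smooth rate, $\psi(u)=\frac12\kappa u^2+o(u^2)$ for some $\kappa\ge0$. From $\ell(s)=sD^*(1/s)$ we get
$$2\chi=\alpha\Delta(\alpha),\qquad \kappa=\alpha^3D^{*\prime\prime}(\alpha),\qquad V(\alpha)=\alpha^3v. \tag{5}$$
Convexity gives $\ell(s)\le(\gamma-\chi)(s-1)$, so
$$\gamma-D^*(\alpha)\ge\max(\chi,\alpha\gamma). \tag{6}$$
If $\kappa>0$ then $\gamma>0$, since otherwise $\psi$ would vanish for $u<0$.

For a cycle, put $\xi=\tau-s$ and define its *excess*
$$\rho=L-\ell(s)-\gamma\,\mathbb E\xi\ \ge\ \psi(\mathbb E\xi)\ \ge\ 0 .$$

The next lemma supplies the tail bounds that, in the scalar case, come from the threshold structure.

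**Lemma 1.** Let $I\subset(1,1/\alpha_0)$ be a compact interval. There are $C,\theta>0$ such that, for all $s\in I$, all cycles and all integers $t\ge0$,
$$\mathbb E(\tau-t)^+\le C(e^{-\theta t}+\rho).$$

*Proof.* Let $s_1=\max I$. Since $\ell$ is not affine on $[s_1,\infty)$, it has a supporting line of slope $\gamma'>\ell'(s_1+)$. Thus $L\ge\gamma'M-\lambda'$ for all cycles, with $\lambda'\ge\gamma'$. Put $\epsilon_0=\gamma'-\ell'(s_1+)$ and $m_t=\mathbb E(\tau-t)^+$.

For $t\ge1$, the truncated cycle $\tau\wedge t$ has nonnegative excess. On $\{\tau>t\}$, conditionally on the past, the remainder is a cycle of length $\tau-t$ with estimates $c_{t+i}-A^iX_t$. Therefore
$$\rho\ge(\gamma'-\gamma)m_t-\lambda'\,\mathbb P(\tau>t)\ge\epsilon_0m_t-\lambda'(m_t-m_{t+1}).$$
This also holds for $t=0$, because $\rho=L-\gamma M+\lambda$ and $\lambda\ge0$. It follows that $m_0-\rho/\epsilon_0\le\lambda'/\epsilon_0$ and
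$$m_{t+1}-\rho/\epsilon_0\le(1-\epsilon_0/\lambda')(m_t-\rho/\epsilon_0).$$
Iterating proves the lemma. ∎

**Lemma 2.** For $I$ as above, there are $K,\theta>0$ such that, for every $s\in I$ and $\eta>0$, some cycle satisfies
$$M=s,\qquad L\le\ell(s)+\eta,\qquad\operatorname{Var}\tau\le v(s)+\eta,\qquad\mathbb Ee^{\theta\tau}\le K .$$
In particular, $v$ is bounded on $I$.

*Proof.* Choose cycles with $M_i\to s$, $\rho_i\to0$ and $\operatorname{Var}\tau_i\to v(s)$. With $\theta$ from Lemma 1, choose integers $N_i\to\infty$ so slowly that $\rho_i\le e^{-\theta N_i}$ for large $i$. Truncate $\tau_i$ at $N_i$.

Truncation does not increase the distortion or the second moment. By Lemma 1, the means still tend to $s$, and $\mathbb P(\tau_i\wedge N_i>t)\le2Ce^{-\theta t}$ for all $t$. To make the mean exactly $s$, mix in a cycle of fixed length $1$ or $\lceil s\rceil+1$ with probability tending to zero. Now take $i$ large and replace $\theta$ by $\theta/2$. The exponential moment bound and the definition of $v$ give the last assertion. ∎

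For an integer $N>s$, put $\xi_N=(\tau\wedge N)-s$. Then $|\xi_N|\le N$ and $\xi\xi_N\ge\xi_N^2$.

**Lemma 3.** Suppose that $\chi>0$, or that $\alpha$ is smooth with $\kappa>0$. There are $\varepsilon_N\to0$ such that the following holds for all large $N$, every cycle and all $0\le q\le N^{-6}$.

(a) If $\chi>0$ and $|p|\le(1-1/N)\chi$, then
$$\rho+p\,\mathbb E\xi+q\,\mathbb E\xi_N^2\ge q(v-\varepsilon_N).$$

(b) If $\alpha$ is smooth, $\kappa>0$ and $|p|\le1/N$, then
$$\rho+p\,\mathbb E\xi+q\,\mathbb E\xi_N^2\ge q(v-\varepsilon_N)-(1+\varepsilon_N)\frac{p^2}{2\kappa}.$$

*Proof.* We first show that
$$e(N):=\sup_{\text{cycles}}\big(v-\mathbb E\xi_N^2-N^5\rho\big)^+\longrightarrow0. \tag{7}$$
If not, there are $\epsilon>0$, a sequence $N\to\infty$ and cycles with $\mathbb E\xi_N^2+N^5\rho<v-\epsilon$. Then $\rho\to0$. The convex function $\psi$ vanishes only at $0$, so $M\to s$. By Lemma 1, the cycles truncated at $N$ have means tending to $s$ and distortions at most $\ell(s)+o(1)$. Their variances are below $v-\epsilon$, which contradicts the definition of $v$.

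Put $u=\mathbb E\xi$. Since $qN^5\le1/N$, the left side in (a) and (b) is at least
$$q(v-e(N))+(1-1/N)\psi(u)+pu .$$
Part (a) follows from $\psi(u)\ge\chi|u|$. In part (b), convexity shows that the sum of the last two terms can be negative only when $|u|\le C|p|$. There the expansion of $\psi$ gives the claim. ∎

The proof also shows that one may take $\varepsilon_N=O(1/N)$ in (b) whenever
$$e(N)=O(1/N)\quad\text{and}\quad\psi(u)=\tfrac12\kappa u^2+O(|u|^3). \tag{8}$$

We will combine Lemma 3 with a Taylor bound. If $h$ is convex on $\mathbb R$ and $C^3$ on $[x-N,x+N]$, then
$$h(x\pm\xi)\ge h(x)\pm h'(x)\xi+\tfrac12h''(x)\xi_N^2-N^3\sup_{|z-x|\le N}|h'''(z)|. \tag{9}$$
Indeed, by convexity, replacing $\xi$ by $\xi_N$ can only decrease the remainder after the linear term.

### C. Cycles used for achievability

Fix a compact neighborhood $I\subset(1,1/\alpha_0)$ of $s$. For $s+u\in I$, let $\mathcal C(u)$ be the cycle given by Lemma 2 at $s+u$, with a tolerance $\eta$ specified later. It satisfies
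$$\mathbb E\xi=u,\qquad\rho\le\psi(u)+\eta,\qquad\operatorname{Var}\xi\le v(s+u)+\eta,\qquad\mathbb Ee^{\theta\tau}\le K.$$

Let $\epsilon\in(0,1)$. For all small $\delta>0$ we have $[s-2\delta,s+2\delta]\subset I$ and
$$\psi(u)\le(\chi+\epsilon)|u|\quad\text{for }|u|\le\delta. \tag{10}$$

Suppose that $\alpha$ is smooth, and put $\kappa_\epsilon=(\kappa+\epsilon)(1+\epsilon)^2$. The set $\{u:v(s+u)\le v+\epsilon\}$ has density one at $0$. So, for small $\delta$, each $|z|\le\delta$ has a point $u(z)$ between $z$ and $(1+\epsilon)z$ with
$$v(s+u(z))\le v+\epsilon,\qquad\psi(u(z))\le\tfrac12\kappa_\epsilon z^2. \tag{11}$$
Our strategies use only countably many values of $z$, so no measurable selection is needed.

## VI. Proof of Theorem 1

Let $n=\lfloor\alpha T\rfloor+1$, so that $0<ns-T\le s$. A feasible strategy, padded after time $T$ with cycles of length one, gives $n$ cycles of total length at least $T$. Conversely, any $n$ cycles whose total length is almost surely at least $T$ give a feasible strategy with no more distortion.

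Let $\rho_i$ be the conditional excess of the $i$th cycle, and let $\Xi_i=\xi_1+\dots+\xi_i$. The total distortion of the cycles is $n\ell(s)+\mathcal R$, where
$$\mathcal R=\sum_{i=1}^n\mathbb E\rho_i+\gamma\,\mathbb E\Xi_n .$$
We have $n\ell(s)=TD^*(\alpha)+O(1)$. By (5), the three parts of the theorem therefore state that $\inf\mathcal R$ equals, respectively,
$$\chi\sqrt{2vn/\pi}+o(\sqrt n),\qquad\big(\tfrac12\kappa v+o(1)\big)\log n,\qquad O(1).$$

### A. Converse

Since $\Xi_n\ge-s$, we have $\mathcal R\ge-\gamma s$. This settles part 3, and also parts 1 and 2 when their leading coefficients vanish.

Let $0\le\beta\le\gamma$ be such that $\rho\pm\beta\,\mathbb E\xi$ is bounded below over all cycles. We have $\gamma\Xi_n\ge\beta|\Xi_n|-2\gamma s$ and $|x+\xi|\ge|x|+\operatorname{sgn}(x)\xi$. Hence, for any fixed $j_0$,
$$\mathcal R\ge\sum_{i\le n-j_0}\mathbb E\rho_i+\beta\,\mathbb E|\Xi_{n-j_0}|-O(1). \tag{12}$$

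**Part 1.** Fix $0<\beta<\chi$ and $0<v_1<v$. With $Z$ standard normal, put
$$h_j(x)=\beta\,\mathbb E\big|x+\sqrt{v_1j}\,Z\big|.$$
Uniformly in $x$,
$$|h_j'|\le\beta,\qquad0\le h_j''\le Cj^{-1/2},\qquad|h_j'''|\le C/j,\qquad h_{j+1}-h_j=\tfrac12v_1h_j''+O(j^{-3/2}).$$
Fix a large $N$ with $\varepsilon_N\le v-v_1$ and $\beta\le(1-1/N)\chi$. By (9) and Lemma 3(a), there is $j_0$ such that, for $j\ge j_0$ and every cycle,
$$\rho+\mathbb Eh_j(x+\xi)\ge h_{j+1}(x)-C/j .$$
Sum this along the first $n-j_0$ cycles, and use $h_{j_0}(x)\le\beta|x|+C$ in (12). This gives
$$\mathcal R\ge h_n(0)-O(\log n)=\beta\sqrt{2v_1n/\pi}-O(\log n).$$
Let $\beta\uparrow\chi$ and $v_1\uparrow v$.

**Part 2.** For large $j$, put $N_j=\lfloor j^{1/8}\rfloor$ and $\zeta_j=\varepsilon_{N_j}\vee j^{-1/8}$. Set $\zeta_j=1$ for the finitely many other $j$. Define
$$a_j=\frac{1+3\zeta_j}\kappa,\qquad\Sigma_j=\sum_{i\le j}a_i,\qquad h_j(x)=\max_{|p|\le j^{-1/4}}\Big(px-\tfrac12\Sigma_jp^2\Big).$$
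We claim that, for all large $j$, all $x$ and every cycle,
$$\rho+\mathbb Eh_{j-1}(x+\xi)-h_j(x)\ge\frac{v-\zeta_j}{2\Sigma_j}-Cj^{-3/2}. \tag{13}$$
Let $p$ attain the maximum in $h_j(x)$, and write $N=N_j$.

Suppose first that $|p|\ge j^{-1/4}/2$. Using the same $p$ in $h_{j-1}$ gives
$$h_{j-1}(x+\xi)\ge h_j(x)+p\xi+\tfrac12a_jp^2.$$
By Lemma 3(b) with $q=0$, the left side of (13) is at least $\zeta_jp^2/\kappa\ge j^{-5/8}/(4\kappa)$. This suffices for large $j$, because $\Sigma_j\ge j/\kappa$.

Otherwise $p=x/\Sigma_j$. Put $w=\xi_N/\Sigma_j$, so that $|w|\le\kappa j^{-7/8}$. For large $j$ the point $p+w$ is admissible in $h_{j-1}$, and $\xi\xi_N\ge\xi_N^2$ gives
$$h_{j-1}(x+\xi)\ge h_j(x)+p\xi+\frac{\xi_N^2}{2\Sigma_j}+\tfrac12a_j(p+w)^2 .$$
For $0<\zeta\le1$ we have
$$(1+3\zeta)(p+w)^2\ge(1+\zeta)p^2-4w^2/\zeta,$$
and $w^2/\zeta_j\le Cj^{-13/8}$. Lemma 3(b) with $q=1/(2\Sigma_j)$ now proves (13).

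Take $j_0$ large and $\beta=j_0^{-1/4}$. Then (12) applies, $h_{j_0}(x)\le\beta|x|$, and $h_n(0)=0$. Summing (13) yields
$$\mathcal R\ge\sum_{j\le n}\frac{v-\zeta_j}{2\Sigma_j}-O(1)=\big(\tfrac12\kappa v+o(1)\big)\log n .$$
Under (8) we have $\zeta_j=O(j^{-1/8})$ and $\Sigma_j=j/\kappa+O(j^{7/8})$. The same sum then gives
$$\mathcal R\ge\tfrac12\kappa v\log n-O(1). \tag{14}$$

### B. Achievability

Take $\eta=1/n$. When $j$ cycles remain, let $r_j$ be $T$ minus the elapsed time, and put $z_j=r_j/j-s$. Initially $|z_n|\le s/n$.

Counting down from $n$, let $J$ be the first index with $|z_J|>\delta$ or $J=2$. For $j>J$, use the cycle $\mathcal C(u_j)$, with $u_j$ chosen below. Finish with $J$ cycles of fixed length $1\vee\lceil r_J/J\rceil$. The total length is at least $T$.

For large $n$ we have $J<n$, so $r_J\le(J+1)(s+\delta)$. The final cycles therefore have bounded length and bounded excess. They overshoot $T$ by at most $J+r_J^-\le J(1+|z_J|)$.

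Set $z_j=z_J$ for $j<J$. On $\{|z_J|>\delta\}$, exactly $J$ of the terms $z_1,\dots,z_n$ exceed $\delta$ in modulus. Consequently
$$\mathcal R\le\sum_j\mathbb E\big[\psi(u_j);\,j>J\big]+C+C\sum_{j=1}^n\mathbb Ez_j^4. \tag{15}$$

For $j>J$,
$$z_{j-1}=z_j+\frac{z_j-u_j}{j-1}-\frac{\xi-u_j}{j-1}.$$
The last term is conditionally centered. If $u_j$ lies between $z_j$ and $2z_j$, the sum of the first two terms has modulus at most $|z_j|$. In that case
$$
\begin{aligned}
\mathbb Ez_{j-1}^2&\le\mathbb Ez_j^2+\frac{\mathbb E[v(s+u_j)+\eta;\ j>J]}{(j-1)^2},\\
\mathbb Ez_{j-1}^4&\le\mathbb Ez_j^4+C\big(j^{-2}\,\mathbb Ez_j^2+j^{-4}\big).
\end{aligned} \tag{16}
$$
Summing these recursions gives $\mathbb Ez_j^2\le C/j$ and then $\mathbb Ez_j^4\le C/j^2$. So the last sum in (15) is bounded.

**Part 3.** Take $u_j=z_j$, with $\delta$ so small that $\psi=0$ on $[-\delta,\delta]$. Then $\mathcal R=O(1)$.

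**Part 2.** Take $u_j=u(z_j)$. By (11) and (16), $\mathbb Ez_j^2\le(v+\epsilon)/j+C/j^2$. Hence
$$\mathcal R\le\tfrac12\kappa_\epsilon(v+\epsilon)\log n+O(1),$$
and $\epsilon$ is arbitrary.

**Part 1.** Let $m=\lceil\epsilon n\rceil$. Take $u_j=0$ for $j>m$ and $u_j=z_j$ for $j\le m$. For $j\ge m$,
$$m|z_j|\le s+|\Xi_{n-(j\vee J)}|.$$
The last term is a stopped sum of centered i.i.d. variables with variance at most $v+1/n$ and uniformly bounded exponential moments. Optional sampling gives $\mathbb Ez_j^4\le Cn^2/m^4$. Together with the central limit theorem, it also gives
$$m\,\mathbb E|z_m|\le\sqrt{2vn/\pi}+o(\sqrt n).$$
The recursions (16) apply from $m$ downward, so the last sum in (15) is again bounded for fixed $\epsilon$.

From $m$ downward, $z_j$ is a martingale with $\mathbb E(z_j-z_m)^2\le C_0/j$, where $C_0$ does not depend on $\epsilon$. By (10) and (15),
$$\mathcal R\le(\chi+\epsilon)\big(m\,\mathbb E|z_m|+2\sqrt{C_0m}\big)+O(1).$$
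Divide by $\sqrt n$, let $n\to\infty$, and then let $\epsilon\downarrow0$. ∎

## VII. Proof of Theorem 2

### A. Preliminary results

Let $t_0=0$, let $t_1<t_2<\cdots$ be the transmission times, and put $\xi_i=t_i-t_{i-1}-s$. Define the backlog by $x_0=0$ and
$$x_i=(x_{i-1}-\xi_i)^+=\max_{0\le l\le i}\big[(i-l)s-(t_i-t_l)\big].$$
The bucket constraint implies $x_i\le bs$ for all $i$. Conversely, it holds if $x_i\le(b-1)s$ for all $i$.

For a cycle started at backlog $x$, put $x'=(x-\xi)^+$ and $y=(\xi-x)^+$, so that $\xi=y+x-x'$. Given a number $G$ and a function $h$, set
$$\mu=\gamma-D^*(\alpha)-\alpha G,\qquad\Phi(x)=h(x)+\mu x.$$
The definition of $\rho$ gives the identity
$$L-\big(D^*(\alpha)+\alpha G\big)M+\mathbb E\Phi(x')-\Phi(x)=\rho+\mathbb Eh(x')-h(x)+\mu\,\mathbb Ey-G. \tag{17}$$
We will bound $D^{\rm tok}_b(\alpha)$ on both sides by quantities of the form $D^*(\alpha)+\alpha G$. By (5), the values required in parts 1 and 2 are
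$$G=\frac{\chi v+o(1)}{bs}\qquad\text{and}\qquad G=\frac{\pi^2\kappa v^2+o(1)}{2(bs)^2}.$$

### B. Converse

A feasible strategy has $\bar U\le\alpha$, so $D^{\rm tok}_b(\alpha)\ge D^*(\alpha)$. This settles part 3 and the cases in which the leading coefficient is zero.

Let $B=bs$. Suppose that $|h'|\le\mu$ on $\mathbb R$ and
$$\rho+\mathbb Eh(x-\xi)-h(x)\ge G\quad\text{for all }x\in[0,B]\text{ and all cycles}. \tag{18}$$
Then $h(x')+\mu y\ge h(x-\xi)$, so (17) is nonnegative. Sum it over the pieces of a feasible strategy cut at $T$. The final backlog is at most $B+s$, so the terms in $\Phi$ stay bounded as $T\to\infty$. Hence $\bar D\ge D^*(\alpha)+\alpha G$.

Let $N=\lfloor B^{1/8}\rfloor$. We define $h$ on $[-N,B+N]$ and continue it along its tangent lines.

**Part 1.** For $0<\beta<\chi$, take $h(x)=\beta(x-B/2)^2/B$. For large $b$, (9) and Lemma 3(a) give (18) with $G=\beta(v-\varepsilon_N)/B$. The condition $|h'|\le\mu$ follows from (6). Let $\beta\uparrow\chi$.

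**Part 2.** Fix $0<\kappa_1<\kappa$, $0<v_1<v$ and $\epsilon\in(0,1)$. Put $\omega=(1-\epsilon)\pi/B$ and
$$h(x)=-\kappa_1v_1\log\cos\big(\omega(x-B/2)\big).$$
Its first three derivatives are $O(B^{-1})$, $O(B^{-2})$ and $O(B^{-3})$, and
$$\tfrac12v_1h''-\frac{(h')^2}{2\kappa_1}=\tfrac12\kappa_1v_1^2\omega^2 .$$
For large $b$, (9) and Lemma 3(b) give (18) with
$$G=\tfrac12\kappa_1v_1^2\omega^2-O(N^3/B^3).$$
The error is $o(B^{-2})$. Also $|h'|\le\mu$, by (6) and $\gamma>0$. Let $\kappa_1\uparrow\kappa$, $v_1\uparrow v$ and $\epsilon\downarrow0$.

### C. Achievability

Now let $B=(b-1)s$ and $\eta=e^{-b}$. At backlog $x\le B-s$, use a cycle $\mathcal C(u_x)$. At $x>B-s$, use a cycle of fixed length $\lceil s\rceil+1$. The backlog stays in $[0,B]$, so the strategy is feasible.

Fix $\epsilon\in(0,1)$, and call $x$ *central* if $|x-B/2|<(1-\epsilon)B/2$.

**Lemma 4.** Suppose that the following hold, with Lipschitz constant and $c$ independent of $b$.

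(i) $u_x\operatorname{sgn}(x-B/2)\ge c>0$ at noncentral $x$.

(ii) A Lipschitz function $h$ and a number $G\ge0$ satisfy $\rho+\mathbb Eh(x-\xi)-h(x)\le G$ for the cycle used at each $x\in[0,B-s]$.

Then $\bar D\le D^*(\alpha)+\alpha G+O(e^{-c'b})$ for some $c'>0$.

*Proof.* Let $F(x)=e^{-\vartheta B/2}\cosh(\vartheta(x-B/2))$, where $\vartheta>0$ is small and independent of $b$. By (i) and the exponential moment bound, at noncentral $x$ we have
$$\mathbb E\exp\big(-\vartheta\xi\operatorname{sgn}(x-B/2)\big)\le1-c_1$$
for some $c_1>0$. This includes the fixed-length cycle, for which $\xi\ge1$. At central $x$ we have $F(x)\le e^{-\vartheta\epsilon B/2}$. Since $F(x')\le F(x-\xi)$, it follows that
$$\mathbb EF(x')-F(x)\le-c_1F(x)+Ce^{-\vartheta\epsilon B/2}\quad\text{on }[0,B].$$
The exponential moment bound also gives $\mathbb Ey+\mathbb 1\{x>B-s\}\le CF(x)$. So (ii) implies
$$\rho+\mathbb Eh(x')-h(x)+\gamma\,\mathbb Ey\le G+CF(x)\quad\text{on }[0,B].$$
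Replace $h$ by $h+C_1F$ and $G$ by $G'=G+C_2e^{-\vartheta\epsilon B/2}$, with $C_1$ and then $C_2$ large. Since $\mu\le\gamma$, the right side of (17) becomes nonpositive.

Sum (17) over the at most $T$ cycles that start before $T$. Their expected total length is at most $T+\mathbb E\max_{i\le T}\tau_i\le T+C\sqrt T$. Hence $\bar D\le D^*(\alpha)+\alpha G'$. ∎

**Part 3.** Choose $\delta$ with $\psi(\pm\delta)=0$. Take $u_x=\delta\operatorname{sgn}(x-B/2)$, $h=0$ and $G=\eta$.

**Part 1.** Let $\beta=\chi+2\epsilon$. Let $h'$ increase linearly from $-\beta$ to $\beta$ across the central interval and be constant on each side of it. Take $u_x=0$ at central $x$ and $u_x=\delta\operatorname{sgn}(x-B/2)$ elsewhere. Then
$$\rho+\mathbb Eh(x-\xi)-h(x)\le\eta+\psi(u_x)-h'(x)u_x+\frac{\beta\,\mathbb E\xi^2}{(1-\epsilon)B}.$$
By (10), the right side is negative at noncentral $x$ for large $b$. So Lemma 4 applies with
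$$G=\eta+\frac{\beta(v+\eta)}{(1-\epsilon)B}.$$
Let $\epsilon\downarrow0$.

**Part 2.** Put $v_\epsilon=v+2\epsilon$, $\Lambda=\kappa_\epsilon v_\epsilon$ and $\omega=\pi/((1-\epsilon)B)$. Fix a small $\beta>0$. Let
$$h'(x)=\Lambda\omega\tan\big(\omega(x-B/2)\big)$$
on the interval around $B/2$ where this has modulus at most $\beta$, and let $h'=\pm\beta$ beyond it. Take $u_x=u(h'(x)/\kappa_\epsilon)$.

At noncentral $x$ we have $|h'(x)|=\beta$, so (i) holds. By (11),
$$\psi(u_x)-h'(x)u_x\le-\frac{h'(x)^2}{2\kappa_\epsilon}.$$
Let $Q=\Lambda\omega^2+(h')^2/\Lambda$. Almost everywhere, $0\le h''\le Q$ and $|Q'|\le2\beta Q/\Lambda$. Taylor's formula therefore gives
$$\mathbb Eh(x-\xi)-h(x)\le-h'(x)u_x+\tfrac12Q(x)\,\mathbb E\big[\xi^2e^{2\beta|\xi|/\Lambda}\big].$$
By (11) and the exponential moment bound, the last expectation is at most $v_\epsilon$ when $\beta$ is small and $b$ is large. Adding the two estimates cancels the terms in $(h')^2$. So (ii) holds with
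$$G=\eta+\tfrac12\kappa_\epsilon v_\epsilon^2\omega^2.$$
Apply Lemma 4 and let $\epsilon\downarrow0$. ∎

## VIII. Proofs of results for Model B⁺

### A. Threshold cycles

Let $\tau_k=\inf\{t\ge1:|X_t|\ge k\}$. The operator $\mathcal B_k$ has supremum norm at most $\int_{-k}^k\phi<1$. So (2) has unique solutions, they are even, and $\tau_k$ has geometric tails locally uniformly in $k$.

For a source started at $x$, conditioning on the first step shows that $M_k(x)$, $L_k(x)$ and $S_k(x)$ are the means of $\tau_k$, $\sum_{t=0}^{\tau_k-1}d(X_t)$ and $\tau_k^2$.

Since $\phi$ is Lipschitz and $\|\mathcal B_{k'}-\mathcal B_k\|\le2\phi(0)|k'-k|$, the four functions in (2) are locally Lipschitz in $(k,x)$. For $F=M$ or $F=L$,
$$F_{k'}-F_k=(I-\mathcal B_{k'})^{-1}(\mathcal B_{k'}-\mathcal B_k)F_k,$$
where $I$ is the identity. Dividing by $k'-k$ gives, uniformly in $x$,
$$\partial_kF_k(x)=F_k(k)\,\Gamma_k(x). \tag{19}$$
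Hence $s(k)=M_k(0)$ has a positive continuous derivative. It increases from $1$ to $\infty$, which defines $k(\alpha)$.

Put $\hat\ell(s(k))=L_k(0)$. By (19),
$$\hat\ell'(s(k))=\gamma(k):=L_k(k)/M_k(k),$$
a ratio of Gittins-index type.

**Lemma 5.** The function $H=\gamma(k)M_k-L_k$ satisfies $H(\pm k)=0$ and $-H'=R_k\ge d'$ on $(0,\infty)$. Moreover,
$$\hat\ell''(s(k))=\frac{R_k(k)}{M_k(k)^2\,\Gamma_k(0)},$$
and this is positive and locally Lipschitz.

*Proof.* By definition, $H(\pm k)=0$ and $H=\gamma(k)-d+\mathcal B_kH$. The function $H\mathbb 1_{[-k,k]}$ is even and Lipschitz. Differentiating its convolution with $\phi$ shows that $-H'$ solves (3).

The kernel of (3) is nonnegative by unimodality. For $k\le\bar k$, its integral over $x\in[0,\bar k]$ is at most $\int_{-|a|\bar k}^{|a|\bar k}\phi<1$. The integral operator is therefore a positive contraction on $L^1(0,\bar k)$. So the solution is unique, and $R_k\ge d'$.

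By (19), the derivative of $\gamma(k)M_{k'}-L_{k'}$ in $k'$ vanishes at $k'=k$, uniformly in $x$. Evaluating at $x=k'$ gives
$$\big(\gamma(k)-\gamma(k')\big)M_{k'}(k')=H(k')+o(k'-k).$$
Thus $\gamma'(k)=R_k(k)/M_k(k)$. Dividing by $s'(k)=M_k(k)\Gamma_k(0)$ gives the formula.

Finally, the $L^1$ bound and (3) make $R_k$ bounded and Lipschitz on $[0,\bar k]$, uniformly in $k\le\bar k$. The resolvent identity used for (19) gives $R_{k'}-R_k=O(|k'-k|)$ in $L^1$. By (3), the same bound holds in supremum norm. ∎

It follows that $H$ is positive exactly on $(-k,k)$, and hence
$$H(x)=\gamma(k)-d(x)+\mathbb EH^+(ax+W). \tag{20}$$

### B. Comparison with arbitrary cycles

The next lemma is the rearrangement argument of [2], [3]. We include it because we need the whole law of $\tau$ to be preserved.

**Lemma 6.** For every cycle that does not use the seed, there is a stopping time $\sigma$ with the law of $\tau$ such that $\mathbb E\sum_{t<\sigma}d(X_t)\le L$.

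*Proof.* For a Borel set $E$, let $E^*$ be the centered interval of the same length. For sub-probability densities, write $\nu\prec\nu^\circ$ if their masses agree, $\nu^\circ$ is even and unimodal, and $\int_E\nu\le\int_{E^*}\nu^\circ$ for all $E$.

We construct $\sigma=\inf\{t\ge1:|X_t|\ge k_t\}$ inductively. Let $\nu_t$ and $\bar\nu_t$ be the densities of $X_t$ on $\{\tau\ge t\}$ and on $\{\tau>t\}$. Define $\nu^\circ_t$ and $\bar\nu^\circ_t$ in the same way for $\sigma$. Initially $\nu_1=\nu_1^\circ=\phi$.

Suppose that $\nu_t\prec\nu^\circ_t$. Choose $k_t\in[0,\infty]$ so that $\bar\nu_t^\circ=\nu_t^\circ\mathbb 1_{(-k_t,k_t)}$ has mass $\mathbb P(\tau>t)$. Since $\bar\nu_t\le\nu_t$, we get $\bar\nu_t\prec\bar\nu_t^\circ$.

Riesz's inequality [21, Theorem 3.7] states that $\iint F_1(x)F_2(z-x)F_3(z)\,dx\,dz$, for nonnegative integrable functions, does not decrease when each is replaced by its symmetric decreasing rearrangement. For $a\ne0$, it gives
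$$\int_E\nu_{t+1}\le\int\bar\nu_t^*(x)\,\mathbb P(ax+W\in E^*)\,dx\le\int_{E^*}\nu^\circ_{t+1},$$
where $\bar\nu_t^*$ is the rearrangement of $\bar\nu_t$. The second inequality holds because the probability is even and unimodal in $x$. Convolution preserves even unimodal densities, so $\nu_{t+1}\prec\nu^\circ_{t+1}$. For $a=0$ these two densities are equal.

Finally, apply $\bar\nu_t\prec\bar\nu^\circ_t$ to intervals centered at $c_t$. Since $d$ increases with $|x|$, we get $\int d(x-c_t)\bar\nu_t(x)\,dx\ge\int d(x)\bar\nu_t^\circ(x)\,dx$. Sum over $t$. ∎

### C. Proof of Theorem 3

**Part 1.** Let $k=k(\alpha)$ and $s=1/\alpha$. Take a cycle that does not use the seed, and let $\sigma$ be as in Lemma 6. We have $H(0)=\gamma(k)s-\hat\ell(s)$. Summing (20) along the path gives
$$L-\hat\ell(s)-\gamma(k)(M-s)\ \ge\ \mathbb E\Big[\sum_{1\le t<\sigma}H^-(X_t)+H^+(X_\sigma)\Big]\ \ge\ 0. \tag{21}$$
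The summation is justified because $H^+$ is bounded and $\mathbb E\sigma<\infty$. Averaging over the seed shows that $\ell=\hat\ell$. So the left side of (21) is $\rho$, and Lemma 5 gives $\alpha_0=0$.

On $\{\sigma\ne\tau_k\}$, the bracket in (21) is at least $|H(X_{\sigma\wedge\tau_k})|$. By Lemma 5, the set $\{|H|<\epsilon\}$ has length $O(\epsilon)$ as $\epsilon\downarrow0$. Since $\phi$ is bounded and $\mathbb E\tau_k<\infty$, the probability of visiting this set at some time $1\le t\le\tau_k$ is $O(\epsilon)$. Hence
$$\mathbb P(\sigma\ne\tau_k)\le C\epsilon+\rho/\epsilon .$$
Take $\epsilon=N^{-3}$. Since $\tau$ and $\sigma$ have the same law and $\tau_k$ has geometric tails,
$$\mathbb E\xi_N^2\ge\operatorname{Var}\tau_k-C/N-N^5\rho. \tag{22}$$
Averaging extends (22) to cycles that use the seed.

Let $\rho\to0$ and $M\to s$ in (22), and then let $N\to\infty$. This gives $v(s)\ge\operatorname{Var}\tau_k$, and the threshold cycle attains equality. Thus $v(s)=S_k(0)-s^2$, which is locally Lipschitz in $s$. It is positive because $0<\mathbb P(\tau_k=1)<1$. Lemma 5 and (5) complete part 1.

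**Parts 2 and 3.** Lemma 5 and (22) establish (8), so the lower bound (14) holds.

The strategy in part 3 is that of Section VI-B with $u_j=z_j$ and with threshold cycles as $\mathcal C(u)$. For $|z|\le\delta$,
$$v(s+z)\le v+C|z|,\qquad\psi(z)\le\tfrac12\kappa z^2+C|z|^3.$$
Using $\mathbb E|z_j|\le Cj^{-1/2}$ in (16) gives $\mathbb Ez_j^2\le v/j+Cj^{-3/2}$. The fourth moment bound gives $\mathbb E|z_j|^3\le Cj^{-3/2}$. By (15),
$$\mathcal R\le\tfrac12\kappa v\log n+O(1),$$
which matches (14). ∎

## IX. Proofs of results for Example 1

Define $M_k$ and $L_k$ on $\mathbb Z$ as in (2), with sums over $|z|<k$. For $|x|<k$, substitution verifies that
$$M_k(x)=\frac{k^2-x^2}{2p},\qquad L_k(x)=\frac{k^3-k-|x|^3+|x|}{6p}.$$
Put $\gamma_k=k(k+1)/(2k+1)$ and $H=\gamma M_k-L_k$. The ratio
$$\frac{L_k(x)}{M_k(x)}=\frac13\Big(|x|+\frac{k^2-1}{k+|x|}\Big)$$
increases with $|x|$ and equals $\gamma_{k-1}$ at $|x|=k-1$. Also, $H(\pm k)=\frac12(2k+1)(\gamma-\gamma_k)$, and $H(x)=\gamma-|x|$ for $|x|>k$.

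So, for $\gamma\in(\gamma_{k-1},\gamma_k)$, the function $H$ is positive exactly when $|x|<k$, and $|H|$ is bounded away from zero. In particular, (20) holds with this $\gamma$.

Call a finitely supported mass function *ordered* if it is nonincreasing along $0,1,-1,2,-2,\dots$. Convolution with a finitely supported symmetric unimodal distribution preserves both this property and majorization by an ordered mass function ([2]; see [4, Lemmas 5 and 6]). The proof of Lemma 6 therefore applies, with initial segments of this ordering in place of centered intervals and with randomization at the last point.

Now (21) shows that every $\gamma\in(\gamma_{k-1},\gamma_k)$ is a subgradient of $\ell$ at $s_k=k^2/(2p)$. These intervals are consecutive and $\gamma_0=0$. Hence $\ell$ is piecewise affine with corners $s_k$, and
$$\Delta(\alpha_k)=s_k(\gamma_k-\gamma_{k-1})=\frac{k^4}{p(4k^2-1)}.$$

Inequality (21) also gives $\mathbb P(\sigma\ne\tau_k)\le C\rho$, so $v(s_k)=\operatorname{Var}\tau_k$ as before. The number of nonzero steps up to $\tau_k$ is the exit time of a simple random walk, with mean $k^2$ and variance $\frac23k^2(k^2-1)$. The holding times are independent and geometric with parameter $2p$. Thus
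$$\operatorname{Var}\tau_k=\frac{k^2(1-2p)+\frac23k^2(k^2-1)}{4p^2}.$$
Multiplying by $\alpha_k^3$ proves Proposition 2. ∎

## X. Conclusion

For rates above $\alpha_0$, the distortion-transmission function remains the limit of remote estimation under sample-path constraints. At corners and at almost every other rate, the next term is determined by the local shape of that function and by the least variance of an optimal inter-transmission time. This holds in every dimension and for every innovation law satisfying (1).

We have not treated discounted criteria or rates in $(0,\alpha_0]$. At the null set of rates that are neither smooth nor corners, we prove only the bounds $o(T^{-1/2})$ and $o(1/b)$. Outside Model B⁺ and Example 1, we give no procedure for computing $D^*$ or $V$.
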